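# A Sharp Evaluation Complexity Bound for KKT Systems of Generalized Nash Equilibrium Problems with Nonsingular Newton Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Potential reduction methods for Generalized Nash Equilibrium Problems owe their global convergence to the nonsingularity of the Newton matrix at all interior points. We show that this assumption does not lower the worst-case order of the number of evaluations. Consider KKT systems with a fixed number $n\ge3$ of primal variables, data with $r\ge2$ bounded derivatives, and constraints satisfying uniform boundedness and regularity conditions. Reaching the residual $\varepsilon$ takes $\Theta(\varepsilon^{-(n-1)/r})$ evaluations, with or without nonsingularity. The lower bound holds for randomized algorithms with exact derivatives of all orders, and it is exponential in $n$ at a fixed accuracy. It uses nonlinear convex constraints and objectives that need not be convex; for strongly convex players we obtain the exponent $(n-2)/r$. The upper bound is attained by a hybrid method that needs no nonsingularity and converges quadratically under a local error bound.

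**Keywords.** Generalized Nash Equilibrium Problem, potential reduction algorithm, LP-Newton method, evaluation complexity, diffeomorphism, randomized lower bound

## 1 Introduction

A Generalized Nash Equilibrium Problem (GNEP) consists of coupled optimization problems

$$\min_{x^\nu}\ \theta_\nu(x^\nu,x^{-\nu})\quad\text{s.t.}\quad g^\nu(x^\nu,x^{-\nu})\le0,\qquad \nu=1,\dots,N,$$

with $n$ variables and $m$ constraints altogether. Put

$$f:=(\nabla_{x^\nu}\theta_\nu)_{\nu=1}^N,\qquad g:=(g^\nu)_{\nu=1}^N,\qquad E:=\operatorname{blockdiag}(\nabla_{x^\nu}g^\nu),$$

and $F(x,\lambda):=f(x)+E(x)\lambda$. With slack variables $w$, the Karush-Kuhn-Tucker (KKT) conditions of all players read

$$H(z):=\begin{pmatrix}F(x,\lambda)\\ g(x)+w\\ w\circ\lambda\end{pmatrix}=0,\qquad z=(x,\lambda,w)\in\Omega:=\mathbb R^n\times\mathbb R^m_+\times\mathbb R^m_+. \tag{1}$$

We call $z\in\Omega$ an *$\varepsilon$-solution* if $\|H(z)\|\le\varepsilon$.

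Dreves, Facchinei, Fischer, and Herrich [8] solve (1) by combining the potential reduction method of [9, 16] with the LP-Newton method of [10]. Their local analysis rests on an error bound, for which further conditions were given in [14]. Their global analysis rests on the following condition:

$$JH(z)\ \text{is nonsingular on}\ Z_I:=\{z\mid\lambda>0,\ w>0,\ g(x)+w>0\}. \tag{NS}$$

Nonsingularity assumptions also appear in recent methods such as [7]. Condition (NS) makes descent possible at every interior point, so one may expect it to single out an easier class of games. We determine how much it gains in the worst case.

An *evaluation* at $x$ returns the exact values and all existing derivatives of $f$, $g$, and $E$ at $x$. Algorithms are measurable, adaptive, and possibly randomized, and all other computations are free. The *complexity* of a class is the least number of evaluations with which some algorithm finds an $\varepsilon$-solution of every member with probability at least $1/2$. For data with $r\ge2$ bounded derivatives, our contributions are the following.

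- Finding an $\varepsilon$-zero of a diffeomorphism of $\mathbb R^d$, $d\ge3$, whose zero lies in $[-1,1]^d$ requires more than $(c_r/\varepsilon)^{(d-1)/r}$ evaluations for $\varepsilon\le c_r$. The constant $c_r>0$ depends on $r$ only (Theorem 1).
- The same bound, with $d=n$, holds for games that satisfy all assumptions of the global and local convergence theorem of [8]. In particular, the fixed accuracy $2^{-r}c_r$ costs more than $2^{n-1}$ evaluations. With strongly convex players we obtain the exponents $(n-2)/r$ for $n\ge4$ players and $(n/2-1)/r$ for two players with $n/2\ge3$ variables each (Theorem 2).
- Under uniform boundedness and regularity conditions on the constraints, and in fixed dimension, a deterministic hybrid method needs $O(\varepsilon^{-(n-1)/r})$ evaluations without (NS). It converges quadratically under the local error bound (Theorem 3). So (NS) does not change the order of the complexity of this class (Corollary 1).

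The closest earlier results concern arbitrary Lipschitz continuous maps. Hirsch, Papadimitriou, and Vavasis [12] hid a Brouwer fixed point at the end of a long tube. The sharp order $\varepsilon^{-(d-1)}$ is due to Chen and Deng [4] for deterministic algorithms and to Chen and Teng [6] for randomized ones; see [3] for growing dimension. These results do not provide nonsingular Jacobians. Uniqueness assumptions in other fixed point and equilibrium problems are studied in [5, 11, 19], and continuous local search in [13].

The randomized bound may be unexpected. For local search on a grid, sampling followed by descent needs only about the square root of the number of grid points [2], and this separates local search from fixed point computation [6]. A diffeomorphism $f$ has the merit function $\|f\|^2$, whose only stationary point is the solution. Nevertheless, its complexity is that of a general fixed point problem. The main new step is a random perturbation which prevents an algorithm from telling which of two places in the tube is closer to the end, even with exact derivatives.

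Two restrictions should be noted. First, our constraint functions describe a cube but are constant on a smaller cube, and we claim nothing for affine constraints. Second, (NS) is qualitative, and the maps behind the sharp randomized bound are extremely ill conditioned. Upper bounds in terms of the conditioning are known [17]. Under the additional restriction $\|Jf^{-1}\|\le\varepsilon^{-3d}$, we prove the same lower bound for deterministic algorithms and its square root for randomized ones.

Section 2 contains the result on diffeomorphisms. In Section 3 we construct the games and analyze the hybrid method.

The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced norms of multilinear maps. We write $\mathbf 1$ for the vector of ones, $e_i$ for the unit vectors, and $\mathcal B(y,\delta)$ for a closed ball. Smooth means $C^\infty$.

## 2 A lower bound for diffeomorphisms

Fix integers $d\ge3$ and $r\ge2$. In this section, $c$ and $C$ denote positive constants that depend at most on $r$.

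Let $\mathcal D(d,r,\varepsilon)$ be the set of smooth diffeomorphisms $f:\mathbb R^d\to\mathbb R^d$ with the following properties.

**(D1)** $\|D^jf\|\le1/2$ on $\mathbb R^d$ for $1\le j\le r$, and $\|f\|\le1/2$ on $[-1,1]^d$.

**(D2)** For $x\notin[-1,1]^d$, the matrix $Jf(x)$ is symmetric positive definite and $x^\top f(x)>\varepsilon\|x\|$.

We first analyze a discrete search problem and turn its instances into diffeomorphisms. Then we conceal the additional information that these maps carry.

### 2.1 Finding the end of a path

We need a version of the path problem of [6] with a single path, no additional cycles, and constants independent of $d$. Our proof combines routing through random intermediate points [18] with a switching argument in the manner of [1].

Let $k:=d-1$, let $s\ge30$ be an integer, and put

$$A:=\{0,\dots,s-1\},\qquad B:=\{s,\dots,17s-1\},\qquad V:=A^k,\qquad M:=s^k.$$

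For $v,v'\in V$ and $\beta\in B^k$, the *route* $R(v,\beta,v')$ is the sequence

$$v,\ (\beta_1,v_2,\dots,v_k),\ \dots,\ \beta,\ (v'_1,\beta_2,\dots,\beta_k),\ \dots,\ v',$$

in which the coordinates are replaced one at a time from left to right. A *path* is a concatenation of routes $R(v^{j-1},\beta^j,v^j)$, $j=1,\dots,J$, with $J\ge1$ and $v^0=0$, that visits no point twice. It is *complete* if $J=M-1$.

A *local query* at $p\in(A\cup B)^k$ tells whether $p$ is on the path and returns its predecessor and successor, if any. A *history query* also returns the whole part of the path preceding $p$. An algorithm *wins* if it queries $v^J$.

For a set $Q$ of points, let $\mu_Q(v)$ be the probability that $R(v,\beta,v)$ meets $Q$ when $\beta\in B^k$ is uniform. Then

$$\sum_{v\in V}\mu_Q(v)\le|Q|,\qquad \Pr_\beta[R(v,\beta,v')\text{ meets }Q]\le\mu_Q(v)+\mu_Q(v'). \tag{2}$$

Indeed, a point with $j$ coordinates in $B$ can lie on $R(v,\beta,v)$ for at most $s^j$ values of $v$, each time with probability at most $(16s)^{-j}$. The second inequality follows by splitting the route at $\beta$.

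Next, take any family of routes with distinct first points and distinct last points. An interior point of $R(v,\beta,v')$ with $j$ coordinates in $B$ is uniform on $(16s)^j$ candidates, of which the family occupies at most $s^j$. Hence

$$\Pr_\beta[\text{the interior of }R(v,\beta,v')\text{ meets the family}]\le2\sum_{j\ge1}16^{-j}=\frac2{15}. \tag{3}$$

In particular, complete paths exist.

**Lemma 1.** *An algorithm making $q\le(M-1)/200$ local queries wins with probability at most $1/10$ on a uniformly chosen complete path.*

**Proof.** By averaging, we may assume that the algorithm is deterministic. Let $Q_l(P)$ be the set of its first $l$ queries on the path $P$, and put

$$D(P):=\{v\in V\mid\mu_{Q_q(P)}(v)>1/4\}.$$

By (2), $|D(P)|\le4q$.

A *switch* consists of indices $0\le i<j\le J-1$ and points $\beta,\beta'\in B^k$. It removes the routes leaving $v^i$ and $v^j$, and inserts $R(v^i,\beta,v^{j+1})$ and $R(v^J,\beta',v^{i+1})$. The resulting sequence $P'$ visits $V$ in the order

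$$v^0,\dots,v^i,\quad v^{j+1},\dots,v^J,\quad v^{i+1},\dots,v^j.$$

The old endpoint now has the index $j':=i+J-j$. The switch of $P'$ given by $i$, $j'$, and the two removed intermediate points restores $P$. Thus the passage from $P$ with its switch to $P'$ with the reverse switch is injective. In a uniform switch, each of $i$ and $j$ takes any given value with probability at most $2/J$.

Suppose that the algorithm wins on $P$. Let $l$ be minimal with $\mu_{Q_l(P)}(v^J)>1/4$, and put $Q:=Q_{l-1}(P)$. Call a switch *good* if $P'$ is a path and none of the four routes involved meets $Q$.

The set $Q$ meets at most $2q$ routes of $P$, so one of the removed routes meets $Q$ with probability at most $8q/J$. By (2), one of the inserted routes meets $Q$ with probability at most $1/4+6q/J$. By (3), $P'$ fails to be a path with probability at most $4/15$. These numbers add up to less than $3/5$, so at least $2/5$ of the switches are good.

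A good switch preserves the first $l-1$ answers. Hence $Q_l(P')=Q_l(P)$, and the point of $V$ with index $j'$ in $P'$ belongs to $D(P')$. Injectivity now gives

$$\frac25\Pr_P[\text{win}]\le\Pr_{P,i,j}[v^j\in D(P)]\le\frac{8q}J\le\frac1{25}.\qquad\square$$

The next lemma adapts the classical arguments for local search [2, 15].

**Lemma 2.** *Consider algorithms making $q$ history queries, where $1\le q\le M/8$.*

*(a) Every deterministic algorithm loses on some path.*

*(b) There is a distribution of paths on which every algorithm wins with probability at most $16q^2/M$.*

**Proof.** (a) Start with one route. We maintain a path whose endpoint $v$ satisfies $\mu_Q(v)\le1/4$, where $Q$ is the set of queries made so far. In particular, $v\notin Q$.

Suppose that a new query $p$ would violate this inequality. Then all points of $V\setminus\{0\}$ on the path satisfy $\mu_{Q\cup\{p\}}>1/4$, and at most $4q$ points of $V$ do so. Choose an unused $v'$ with $\mu_{Q\cup\{p\}}(v')\le1/4$. By (2) and (3), some route from $v$ to $v'$ extends the path and avoids $Q$. Append this route before answering. All earlier answers remain correct, and the endpoint is never queried.

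(b) Build a path with $J=q+1\le M/4$ routes, choosing each pair $(\beta^l,v^l)$ uniformly among the admissible ones. By (3), at least half of all pairs are admissible. So, by (2), a point determined by the first $l-2$ routes lies on route $l$ with probability at most $4\cdot2/M$.

Fix the random choices of the algorithm. Let $p_1,\dots,p_q$ be its queries when the $j$-th query is answered according to the first $j$ routes. Then $p_j$ depends only on the first $j-1$ routes. Except with probability $8qJ/M\le16q^2/M$, no $p_j$ lies on a route with index larger than $j$. In that case this run is the true one, and the algorithm loses. $\square$

### 2.2 A diffeomorphism attached to a path

**The lattice path.** If $p$ can lie on a route, then the coordinate $i=i(p)$ that is changed next is determined by which coordinates of $p$ belong to $B$. Let $i^+$ be the cyclic successor of $i$ in $\{1,\dots,k\}$, and put $\operatorname{ht}(p):=2p_i+(i\bmod2)$. We assign to $p$ the following *column* and *track* in $\mathbb Z^k\times\mathbb Z$:

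$$\{2p\}\times\mathbb Z,\qquad(2p+e_{i^+}+\mathbb Ze_i)\times\{\operatorname{ht}(p)\}.$$

All these sets are disjoint. To see this, note that among the first $k$ coordinates of a track point, the odd ones are those in $\{i^+\}$ or in $\{i,i^+\}$. This excludes the columns and determines $i$ if $k\ge3$. If $k=2$, the parity of the height determines $i$. The height then gives $p_i$, and the other coordinates give the rest of $p$.

Start at the origin. For every step $p\to p'$ of the path, move in the column of $p$ to the height $\operatorname{ht}(p)$, step onto the track of $p$, follow it until it is adjacent to the column of $p'$, and step into that column. The result is a self-avoiding lattice path in $[0,34s]^d$. One local query determines the predecessor and successor of any lattice point, and the last lattice point lies in the column of $v^J$.

**The tube.** Let $\Lambda$ be a large absolute constant, and put $a:=34\Lambda s$ and $e:=\mathbf 1/\sqrt d$. Map the lattice path into $[a,2a]^d$ by $x\mapsto a\mathbf 1+\Lambda x$, and prepend the ray $\{te\mid t\le a\sqrt d\}$. The turning angles of this polygon are at most $\pi/2$, and nonadjacent edges have distance at least $\Lambda$.

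Round each corner in its own plane, within distance $\Lambda/4$ of the vertex, by a fixed rule depending smoothly on the angle. We obtain a smooth unit speed curve $\gamma:(-\infty,T+2]\to\mathbb R^d$ with $\gamma(t)=te$ on the initial straight part. For large $\Lambda$, its curvature is at most $1/4$ and its normal tube of radius $2$ is embedded.

For each edge direction, fix a positively oriented orthonormal frame of the normal space. At a corner, pass from one frame to the next by the rotation of the plane, combined with a twist $\exp(\chi(t)S)$ of the normal space. Here $\chi$ is a fixed smooth step, and $S$ is skew-symmetric with $\|S\|\le\pi$ and depends only on the two directions. This gives frames $O(t)$ and a chart

$$\Gamma(t,u):=\gamma(t)+O(t)u,\qquad t<T+2,\quad u\in\mathbb R^{d-1},\quad\|u\|<2.$$

In the moving frame, $J\Gamma$ is block triangular with diagonal blocks $1-\gamma''(t)^\top O(t)u\ge1/2$ and $I$. Thus the derivatives of $\Gamma$ and $\Gamma^{-1}$ of orders $1,\dots,r$ are bounded by $C$.

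We write $t(y),u(y)$ for the coordinates of a point $y$ in this chart, and put

$$\mathcal T:=\{\Gamma(t,u)\mid-3\le t\le T+1,\ \|u\|\le1\}.$$

The *end zone* is the part of $\mathcal T$ with $t\ge T-1$. For large $\Lambda$, the construction has the following property.

**(L)** For any $y$, one local query, made for a lattice point nearest to $y$, determines the chart on $\mathcal B(y,2)$ up to an additive constant in $t$. If $y$ is in the end zone, this query wins.

Indeed, apart from the known initial ray, the curve within distance $4$ of $y$ belongs to the corner at that lattice point and to the straight parts of its two edges.

**The base map.** Fix a smooth function $\sigma$ with $\sigma=0$ on $(-\infty,0]$, $\sigma'>0$ on $(0,1)$, and $\sigma(t)+\sigma(1-t)=1$. The formula $[t,u]:=te+O(0)u$ defines orthonormal coordinates of $\mathbb R^d$. Let $f_0$ be the gradient of the convex function

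$$[t,u]\mapsto\frac t2+\int_0^{\sqrt{1+\|u\|^2}-t-1/2}\sigma(v)\,dv.$$

The map $f_0$ and its derivatives up to order $r$ are bounded by $C$. Moreover, $f_0(0)=0$, and $Jf_0(0)$ has the eigenvalues $1/2$ and $\sigma'(1/2)$. The bound on $D^2f_0$ and monotonicity along rays give an absolute constant $c_0>0$ with

$$x^\top f_0(x)\ge c_0\|x\|\qquad\text{for }\|x\|\ge1/2. \tag{4}$$

On the cone $\{[t,u]\mid t\ge\|u\|+1\}$ we have $f_0=e/2$. Since $t-\|u\|\ge a\sqrt d/2$ for $[t,u]\in[a,2a]^d$, it follows that

$$f_0(\Gamma(t,u))=f_0([t,u])=e/2\qquad\text{for }2\le t\le T+1,\ \|u\|\le1. \tag{5}$$

**Sliding along the tube.** We now move the end zone to the origin by a finger move, a standard device in topology. Put

$$\operatorname{smin}(t,\ell):=t-\int_{-\infty}^{t-\ell}\sigma\Big(\frac{v+1}2\Big)\,dv.$$

This function is nondecreasing in both arguments and at most $\min\{t,\ell\}$, with equality if $|t-\ell|\ge1$.

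Let $\rho\in(0,1/2]$ and $\eta\in(0,1/(2T)]$. Let $\zeta:\mathbb R\to[0,1]$ be smooth with its first $r$ derivatives bounded by $1$. Define

$$\begin{aligned}
\ell(t,u)&:=4-6\,\sigma(2-4\|u\|^2)\,\sigma(T-t)+\zeta(u_1),\\
\tau_1(t,u)&:=(1-\eta)\operatorname{smin}(t,\ell(t,u))+\eta t,\\
\omega(t,u)&:=1-\sigma\big((1-\|u\|^2)/\rho\big)\,\sigma(T+1-t),\\
\tau(t,u)&:=(1-\omega)\tau_1+\omega t.
\end{aligned}$$

Set $\Phi(\Gamma(t,u)):=\Gamma(\tau(t,u),u)$, and let $\Phi$ be the identity outside the chart.

**Lemma 3.** *The following assertions hold.*

*(a) $\Phi$ is a smooth diffeomorphism of $\mathbb R^d$ and equals the identity outside $\mathcal T$.*

*(b) $f_0\circ\Phi$ and its derivatives up to order $r$ are bounded by $C$.*

*(c) $\|f_0(\Phi(y))\|\ge c_0$ for all $y$ outside the end zone.*

**Proof.** (a) The functions $\ell$ and $\omega$ are nondecreasing in $t$, and $\tau_1\le t$. Hence

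$$\partial_t\tau=(1-\omega)\partial_t\tau_1+\omega+(t-\tau_1)\partial_t\omega\ge\eta. \tag{6}$$

Since $\ell\ge-2$, we have $\tau=t$ for $t\le-3$. The same holds if $t\ge T+1$ or $\|u\|\ge1$, because then $\omega=1$. This proves (a).

(b) We claim that, on $\mathcal T$,

$$f_0(\Phi(\Gamma(t,u)))=f_0([\tau_1(t,u),u]). \tag{7}$$

If $\omega=0$, then $\tau=\tau_1\le6$, so $\Phi(\Gamma(t,u))=[\tau_1,u]$. If $\omega>0$, then $\|u\|^2>1/2$ or $t>T$, and therefore $\ell\ge4$. For $t\le3$ this gives $\tau=\tau_1=t$. For $t\ge3$ it gives $\tau\ge\tau_1\ge3$, and both sides of (7) equal $e/2$ by (5).

So (7) holds. Its right-hand side does not involve $\omega$, and the derivatives of $\tau_1$ of orders $1,\dots,r$ are bounded by $C$. Outside $\mathcal T$ we have $f_0\circ\Phi=f_0$. Assertion (b) follows.

(c) If $y\notin\mathcal T$, then $\|\Phi(y)\|=\|y\|\ge1$. If $y\in\mathcal T$ and $t\le T-1$, then either $\|u\|\ge1/2$, or $\ell\le-1$ and hence $\tau_1\le-1+\eta T\le-1/2$. Now use (4) and (7). $\square$

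### 2.3 Concealing the position in the tube

Outside the end zone, $\Phi$ reveals more than a local query in two ways. In the shell $1-\rho<\|u\|^2<1$ it shows earlier parts of the curve. Inside this shell, the term $\eta t$ lets an algorithm order two points that have the same value of $u_1$. The next lemma shows that a random change of variables prevents both.

By a *random field* on a compact set we mean a finite sum $\alpha\sum_lU_l\chi_l$. Here $\alpha>0$, and the $\chi_l\ge0$ are smooth, compactly supported, and sum to $1$ on the set. The coefficients $U_l$ are independent and uniform on $[0,1]$, or on $[0,1]^d$ for a vector field. The supports may be chosen arbitrarily small. After that, a small $\alpha$ makes the $C^r$-norm of every realization as small as we wish. The value of a given field at a point of the set has a density that is bounded independently of the point.

**Lemma 4.** *For every $q$ there are $\rho\in(0,1/2]$ and a random smooth diffeomorphism $\Psi$ with the following properties.*

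*(a) $\Psi-\mathrm{id}$ is supported in $(-4a,4a)^d$, and it and its derivatives up to order $r$ are bounded by $1/2$.*

*(b) Fix a path. Suppose that $x_1,\dots,x_q$ are chosen adaptively, all derivatives of $\Psi$ at $x_j$ being revealed after $x_j$ is chosen. Put $y_j:=\Psi(x_j)$. With probability at least $19/20$, all $y_i,y_j\in\mathcal T$ satisfy*

$$\|u(y_j)\|^2<1-\rho,\qquad\text{and}\qquad|u_1(y_i)-u_1(y_j)|\le\rho\ \Longrightarrow\ \|y_i-y_j\|<1. \tag{8}$$

**Proof.** For a given path, let $Z$ be the set of pairs $(y,y')\in\mathcal T^2$ such that

$$\big(u_1(y)=u_1(y')\text{ and }\|y-y'\|\ge1\big)\quad\text{or}\quad\big(y=y'\text{ and }\|u(y)\|=1\big).$$

This set is compact and symmetric. We measure the distance between pairs by the larger of the two Euclidean distances.

The set $\{y\mid(y,y)\in Z\}$ and all sections $\{y\mid(y,y')\in Z\}$ are null sets. Therefore the volume of

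$$\{y\mid\operatorname{dist}[(y,y),Z]\le\varrho\ \text{ or }\ \operatorname{dist}[(y,y'),Z]\le\varrho\} \tag{9}$$

tends to zero as $\varrho\downarrow0$. The convergence is uniform in $y'$. Indeed, only $y'$ in a compact set matter, and the set (9) for $(y',\varrho)$ is contained in the one for $(y'',\varrho+\|y'-y''\|)$. The convergence is also uniform over the finitely many paths.

Let $\mathcal K:=[-3a,3a]^d$ and $\varrho_0:=1$. Given $\varrho_{j-1}$, choose a random vector field $\xi_j$ on $\mathcal K$ whose supports meet $\mathcal K$ and have diameter at most $\varrho_{j-1}/4$. Choose it so that it and its derivatives up to order $r$ are bounded by $1/(2q)$. Let $D_j$ bound the densities of its values. Then choose $\varrho_j\in(0,\varrho_{j-1}/2]$ so that all sets (9) with $\varrho=\varrho_j$ have volume at most $1/(20q^2D_j)$. Take the fields independent and put

$$\Psi:=\mathrm{id}+\xi_1+\dots+\xi_q.$$

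This is a diffeomorphism satisfying (a).

Let $I_j$ be the event that $\operatorname{dist}[(y_i,y_l),Z]\ge\varrho_j$ for all $i,l\le j$. Suppose that $I_{j-1}$ holds, and distinguish three cases.

- If $x_j\notin\mathcal K$, then $y_j$ has distance more than $1$ from $\mathcal T$, and $I_j$ holds.
- If $\|x_j-x_i\|\le\varrho_{j-1}/4$ for some $i<j$, then $\|y_j-y_i\|\le\varrho_{j-1}/2$. Every new pair is then within $\varrho_{j-1}/2$ of an old pair, and $I_j$ holds.
- Otherwise, no support of $\xi_j$ that contains $x_j$ contains an earlier point. Condition on all other fields, on the internal randomness of the procedure, and on the coefficients of $\xi_j$ whose supports contain an earlier point. Then $x_j$ and $y_1,\dots,y_{j-1}$ are determined, while $y_j$ has a density bounded by $D_j$. The event $I_j$ fails only if $y_j$ lies in one of at most $q$ sets (9), which has probability at most $1/(20q)$.

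Thus $I_q$ has probability at least $19/20$. By compactness, there is $\rho\in(0,1/2]$, common to all paths, such that $I_q$ implies (8). $\square$

### 2.4 The lower bound

**Theorem 1.** *For every $r\ge2$ there is $c_r\in(0,1)$ with the following property. Let $d\ge3$, $0<\varepsilon\le c_r$, and*

$$K:=(c_r/\varepsilon)^{(d-1)/r}.$$

*(a) For every randomized algorithm making at most $K$ evaluations, there is $f\in\mathcal D(d,r,\varepsilon)$ for which its output satisfies $\|f(x)\|\le\varepsilon$ with probability at most $1/4$.*

*(b) If the algorithm is deterministic, or makes at most $\sqrt K$ evaluations, then $f$ can be chosen so that, in addition, $\|Jf(x)^{-1}\|\le\varepsilon^{-3d}$ for all $x$.*

**Proof.** Take $s:=\lceil30(c_r/\varepsilon)^{1/r}\rceil$, so that $M\ge900K$. We count the output as one more evaluation. The total number $q$ is then at most $2K$, or at most $2\sqrt K$ in the last case.

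Let $\Phi$ be as in Lemma 3 and let $\Psi$ satisfy Lemma 4(a). For $\delta>0$ put

$$\tilde f:=(f_0+\delta\,\mathrm{id})\circ\Phi\circ\Psi.$$

Since $f_0$ is the gradient of a convex function, this is a diffeomorphism. The maps $\Phi$ and $\Psi$ preserve $[-4a,4a]^d$ and are the identity outside. For sufficiently small $\delta$, Lemma 3 and (4) give the following facts.

- The derivatives of $\tilde f$ of orders $1,\dots,r$, and its values on $[-4a,4a]^d$, are bounded by a constant $C_1$ depending on $r$ only.
- $\|\tilde f(x)\|\ge c_0/2$ unless $\Psi(x)$ is in the end zone.

Set

$$f(x):=\frac{\tilde f(4ax)}{2C_1(4a)^r}.$$

Since $(4a)^r\le Cc_r/\varepsilon$, a small $c_r$ ensures $2C_1(4a)^r\varepsilon<c_0/2$. Then $f\in\mathcal D(d,r,\varepsilon)$, and $\|f(x)\|\le\varepsilon$ implies that $\Psi(4ax)$ lies in the end zone. From now on we regard the algorithm as evaluating $\tilde f$.

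(a) We choose the ingredients in this order:

1. a uniformly random complete path;
2. $\Psi$ and $\rho$ from Lemma 4;
3. an admissible random field $\zeta=\alpha\sum_lU_l\chi_l$ on $[-2,2]$ with supports of diameter at most $\rho$;
4. a small $\eta$, specified below;
5. a $\delta$ that is small enough for all paths and all realizations.

The path, $\Psi$, and $\zeta$ are independent. Applying Lemma 4 for fixed $\zeta$ shows that (8) holds for the evaluation points with probability at least $19/20$.

Say that an evaluation at $x$ *touches* $l$ if $y=\Psi(x)\in\mathcal T$ and $u_1(y)\in\operatorname{supp}\chi_l$. Its answer depends on $\zeta$ only through the coefficients it touches. Let $y^l$ be the point $y$ of the first evaluation touching $l$, and put

$$U'_l:=U_l+\frac{\eta\,t(y^l)}{(1-\eta)\alpha},\qquad U''_l:=U'_l\bmod1.$$

For indices never touched, put $U''_l:=U_l$.

Condition on the path, on $\Psi$, and on the random choices of the algorithm. When $l$ is first touched, the shift in $U'_l$ is determined by the coefficients touched before, and $U_l$ is still uniform. Hence the $U''_l$ are independent, uniform on $[0,1]$, and independent of everything we conditioned on. Each shift has absolute value at most $2\eta(T+3)/\alpha$, and there are finitely many indices and paths. We can therefore choose $\eta$ so that, with probability at least $19/20$,

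$$U'_l=U''_l\quad\text{for all touched }l. \tag{10}$$

We now describe a discrete algorithm that knows $\Psi$ and the $U''_l$ and simulates the given one. For an evaluation at $x$, it computes $y=\Psi(x)$ and makes the local query from (L). If this query wins, it stops. Otherwise $y$ is outside the end zone. Assuming (8) and (10), the discrete algorithm can find $\Phi$ near $y$ as follows.

If $y\notin\mathcal T$, then $\Phi$ is the identity near $y$. If $y\in\mathcal T$, then $\omega=0$ near $y$ by (8), so $\Phi=[\tau_1,u]$ there. Moreover, $\|y-y^l\|<1$ for every index $l$ touched by this evaluation. If $t(y)>6$, then near $y$

$$\tau_1=(1-\eta)\big(4-6\sigma(2-4\|u\|^2)\big)+\sum_l\chi_l(u_1)\Big((1-\eta)\alpha U''_l+\eta\big(t-t(y^l)\big)\Big).$$

By (L), the functions $u$ and $t-t(y^l)$ in this formula are known. If $t(y)\le6$, then $y$ and the points $y^l$ lie in the known initial part of the tube. So $t(y^l)=e^\top y^l$ is known, $U_l$ can be recovered from $U''_l$, and $\tau_1$ is again known near $y$. If these rules do not apply, the discrete algorithm gives up.

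Thus, whenever (8) and (10) hold, all answers are reproduced exactly until the discrete algorithm wins. By (L), it does win if the given algorithm succeeds. Its randomness is independent of the path, and $q\le2K\le(M-1)/200$. By Lemma 1, the success probability of the given algorithm is at most

$$\frac1{10}+\frac1{20}+\frac1{20}<\frac14.$$

Averaging over the instances proves (a).

(b) Take $\Psi=\mathrm{id}$, $\zeta=0$, and $\rho=1/2$. The lattice path has at most $(34s+1)^d$ vertices. For small $c_r$, the number $\bar T:=\varepsilon^{-d/r}$ therefore bounds both $T$ and $a\sqrt d$ for all paths. Put $\eta:=1/(2\bar T)$.

The derivatives of $\tau$ of orders $1,\dots,r$ are bounded by $C\bar T$. Together with (6), this gives

$$\|D^j\Phi\|\le C\bar T^j\quad(1\le j\le r),\qquad\|J\Phi^{-1}\|\le C\bar T^2.$$

So $\delta:=c\bar T^{-r}$ is small enough, and for small $c_r$

$$\|Jf^{-1}\|\le C\bar T^{r+2}(4a)^{r-1}\le C\varepsilon^{-2d-1}\le\varepsilon^{-3d}.$$

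Outside the end zone, the formula for $\tau$ does not involve $T$, and $\tau\le t$. Hence one history query either wins or determines $\Phi$ near the evaluation point. Lemma 2 completes the proof, since $2K\le M/8$ and $16(2\sqrt K)^2/M<1/4$. $\square$

## 3 The evaluation complexity of the KKT system

We now transfer Theorem 1 to games and then show that the bound can be attained without (NS).

### 3.1 Games satisfying the nonsingularity condition

Fix a smooth even convex function $\varphi\ge0$ with $\varphi=0$ on $[-1,1]$ and $\varphi(2)=1$. For $y\in\mathbb R^d$ put $g_i(y):=\varphi(y_i)-1$, so that $g(y)\le0$ describes $[-2,2]^d$. From a map $f\in\mathcal D(d,r,\varepsilon)$ we build three games.

**Type A** ($n=d$). Player $i$ controls $y_i$, has the constraint $g_i(y)\le0$, and minimizes
$$\int_0^{y_i}f_i(t,y_{-i})\,dt.$$

**Type B** ($n=d+1$). The term $\frac12(\mathbf 1^\top y+v)^2$ is added to each objective of type A. A further player controls $v\in\mathbb R$ and minimizes this term without constraints.

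**Type C** ($n=2d$). Player 1 controls $y$ and minimizes $\frac12\|y-v\|^2$ subject to $g(y)\le0$. Player 2 controls $v\in\mathbb R^d$ and minimizes $\frac12\|v-y+f(y)\|^2$ without constraints.

By (D1), every objective in types B and C is strongly convex in the player's own variables, with modulus at least $1/2$. In these games the solutions of (1) therefore give Nash equilibria. Let $\kappa:=1,\sqrt n,\sqrt2$ for the types A, B, C, respectively.

**Theorem 2.** *Let $r\ge2$, $d\ge3$, and $0<\kappa\varepsilon\le c_r$. Consider the games of one of these types with $f\in\mathcal D(d,r,\kappa\varepsilon)$.*

*(a) Each game satisfies (NS). System (1) has exactly one solution, and no constraint is active and $JH$ is nonsingular there. Every infinite sequence generated by the hybrid algorithm of [8], with centering parameters satisfying $\limsup\sigma_k<1$, converges to this solution Q-quadratically.*

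*(b) The complexity of this class exceeds $(c_r/(\kappa\varepsilon))^{(d-1)/r}$. For type C this remains true if evaluations also return the objective functions with all their derivatives, and the best responses.*

**Proof.** Consider type A first. Here $F_i(y,\lambda)=f_i(y)+\lambda_i\varphi'(y_i)$.

Let $\lambda\ge0$ and $w>0$. Eliminating the last two block rows shows that $JH$ is nonsingular if and only if

$$Jf(y)+\operatorname{diag}\Big(\lambda_i\varphi''(y_i)+\frac{\lambda_i}{w_i}\varphi'(y_i)^2\Big)$$

is nonsingular. On $[-1,1]^d$ this matrix equals $Jf(y)$. Elsewhere it is positive definite by (D2). This proves (NS).

For $y\notin[-1,1]^d$ and $\lambda\ge0$, we have

$$y^\top F(y,\lambda)\ge y^\top f(y)>\varepsilon\|y\|.$$

Hence every $\varepsilon$-solution satisfies $y\in[-1,1]^d$ and $\|f(y)\|=\|F(y,\lambda)\|\le\varepsilon$. One evaluation of the game can be answered by one evaluation of $f$, so (b) follows from Theorem 1. We also see that $(f^{-1}(0),0,\mathbf 1)$ is the only solution of (1).

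Since no constraint is active and $Jf$ is nonsingular, this solution satisfies Assumption 1 of [8]. Theorem 4 of [8] states that, under (NS) and $\limsup\sigma_k<1$, the sequence $\{H(z^k)\}$ is bounded and all accumulation points of $\{z^k\}$ are solutions. It also gives Q-quadratic convergence if some accumulation point satisfies that assumption. So we only need a bounded subsequence.

Boundedness of $H(z^k)$ bounds $y^k$, $w^k$, $\lambda_i^kw_i^k$, and $\lambda_i^k\varphi'(y_i^k)$. Either infinitely many iterates lie in $Z_I$, or eventually all steps are accepted LP-Newton steps and $H(z^k)\to0$. In both cases, $\varphi(y_i^k)+w_i^k\ge1/2$ for all $i$ along a subsequence. There $|\varphi'(y_i^k)|+w_i^k$ is bounded away from zero, so $\lambda^k$ is bounded.

For type B, subtract the last component of $F$ from the others. For type C, add the two blocks of $F$. In each case we recover the map $F$ of type A, by a linear operation of norm $\kappa$. The remaining component is $v$ plus a smooth function of $y$. Thus $JH$ becomes block triangular, (a) carries over, and an $\varepsilon$-solution yields a $\kappa\varepsilon$-solution for type A. Finally, the additional information allowed for type C is determined by one evaluation of $f$ at $y$. $\square$

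### 3.2 A subdivision method without nonsingularity

We return to the notation of Section 1. Let $X:=[-3,3]^n$, and let $E_j$ be the $j$-th column of $E$.

**Assumption 1.** The maps $f$, $g$, and $E$ are of class $C^r$ with $r\ge2$, and there is $L>0$ such that:

(i) these maps and their derivatives up to order $r$ are bounded by $L$ on $X$;

(ii) $\max_ig_i(x)\ge1/L$ for all $x$ on the boundary of $X$;

(iii) for every $x\in X$ there is $\hat x\in X$ such that
$$\sum_{j:\,g_j\equiv g_i}E_j(x)^\top(x-\hat x)\ge1/L\qquad\text{whenever }g_i(x)\ge-1/L.$$

Condition (iii) is a uniform constraint qualification that allows repeated constraints. For example, suppose that each $g_i$ is convex and is imposed once on every player whose variables it involves. Then the sum in (iii) equals $\nabla g_i(x)^\top(x-\hat x)$, and any $\hat x\in X$ with $g(\hat x)\le-(2/L)\mathbf 1$ will do. In particular, the games of type A satisfy Assumption 1 with $\hat x=0$ and some $L=L_0(n,r)$.

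In the rest of the paper, $n\ge2$, and the constants $c$ and $C$ may depend on $n,m,r,L$.

Cover $X$ by a grid of width $h=6\cdot2^{-j}$. Define $\tilde f,\tilde g,\tilde E$ by blending the Taylor polynomials of degree $r-1$ at the grid points with the multilinear hat functions. These maps are continuous and differ from $f,g,E$ by at most $Ch^r$. On any face of the grid, they are determined by the evaluations at the vertices of that face. With $\Pi_X$ denoting the projection onto $X$, put

$$\begin{aligned}
\lambda(x)&:=h^{-r}\max\{\tilde g(x),0\},\qquad w(x):=\max\{-\tilde g(x),0\},\\
G(x)&:=x-\Pi_X\big(x-\tilde f(x)-\tilde E(x)\lambda(x)\big).
\end{aligned}$$

The following procedure applies the divide-and-conquer idea of [4] to $G$.

**Algorithm 1: Subdivision Method**

(S.0): Set $Y:=X$.

(S.1): If $Y$ is a grid cell, evaluate at its vertices, choose a zero $x\in Y$ of $G$, and go to (S.4).

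(S.2): Divide $Y$ into $2^n$ equal cubes and evaluate at all grid points on their boundaries. If $G$ has a zero $x$ on one of these boundaries, go to (S.4).

(S.3): Replace $Y$ by one of these cubes on which $G$ has nonzero degree, and go to (S.1).

(S.4): Return $z(h):=(x,\lambda(x),w(x))$.

**Lemma 5.** *Under Assumption 1, Algorithm 1 is well defined and makes at most $Ch^{1-n}$ evaluations. Moreover, $z(h)\in\Omega$, $\|z(h)\|\le C$, and $\|H(z(h))\|\le Ch^r$.*

**Proof.** The map $\mathrm{id}-G$ sends $X$ continuously into itself. Hence $G$ has a zero on the boundary of $X$ or has degree one. The degree is additive and depends only on boundary values, so all steps are well defined. A cube with side $2^lh$ costs at most $C2^{l(n-1)}$ evaluations, and summation gives the first claim.

For the other claims it suffices to consider $h\le c$, since the finitely many remaining widths are covered by enlarging $C$. At the computed point $x$, with $\lambda:=\lambda(x)$ and $\hat x$ from (iii), we have

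$$(\tilde f(x)+\tilde E(x)\lambda)^\top(x-\hat x)\le0.$$

If $\lambda_i>0$, then $g_i(x)\ge-1/L$. Identical constraints have identical multipliers. Therefore (iii) gives

$$(E(x)\lambda)^\top(x-\hat x)\ge\frac{\|\lambda\|_1}{mL}.$$

It follows that $\big((mL)^{-1}-Ch^r\big)\|\lambda\|_1\le C$, so $\|\lambda\|_1\le C$.

Consequently $g_i(x)\le Ch^r<1/L$ for all $i$, and $x$ is an interior point of $X$ by (ii). Thus

$$\tilde f(x)+\tilde E(x)\lambda=0,\qquad\tilde g(x)+w(x)=h^r\lambda,\qquad w(x)\circ\lambda=0.$$

The approximation bounds now give the assertion. $\square$

### 3.3 A hybrid algorithm of optimal order

As in [8], we combine the global method with the LP-Newton method of [10]. Let $S_\Omega$ denote the solution set of (1). The *local error bound* holds at $z^*\in S_\Omega$ if there is $\ell>0$ with $\operatorname{dist}[z,S_\Omega]\le\ell\|H(z)\|$ for all $z\in\Omega$ near $z^*$.

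**Algorithm 2: Hybrid Method**

(S.0): Set $h:=6$, $z^0:=z(h)$, and $k:=0$.

(S.1): If $H(z^k)=0$, stop.

(S.2): Compute a solution $(z^+,\gamma^+)$ of the linear program
$$\begin{aligned}\min_{z\in\Omega,\ \gamma}\ \gamma\quad\text{s.t.}\quad&\|H(z^k)+JH(z^k)(z-z^k)\|_\infty\le\gamma\|H(z^k)\|_\infty^2,\\&\|z-z^k\|_\infty\le\gamma\|H(z^k)\|_\infty.\end{aligned}$$

(S.3): If $\|H(z^+)\|\le\frac12\|H(z^k)\|$ and $\|z^+-z^k\|\le\|H(z^k)\|^{1/2}$, set $z^{k+1}:=z^+$. Otherwise, halve $h$ until $\|H(z(h))\|\le\frac12\|H(z^k)\|$, and set $z^{k+1}:=z(h)$.

(S.4): Set $k:=k+1$ and go to (S.1).

**Theorem 3.** *Under Assumption 1, Algorithm 2 is well defined, and the following assertions hold.*

*(a) The iterates are bounded. The algorithm stops at a solution of (1), or all accumulation points are solutions.*

*(b) For $0<\varepsilon\le1$, an $\varepsilon$-solution is found after at most $C\varepsilon^{-(n-1)/r}$ evaluations.*

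*(c) If the local error bound holds at an accumulation point $z^*$, then the whole sequence converges to $z^*$ Q-quadratically.*

**Proof.** The linear program is feasible and bounded below, and the loop in (S.3) ends by Lemma 5. The residual is at least halved in every iteration. So the accepted LP-Newton steps have finite total length. The points $z(h)$ are bounded, and (a) follows.

There are at most $C+\log_2(1/\varepsilon)$ iterations before an $\varepsilon$-solution is found. By Lemma 5, $h$ stays above $c\varepsilon^{1/r}$ during these iterations. Each width is used once, so the geometric sum of the costs gives (b).

For (c) we follow [8, 10]; here $C$ may also depend on $z^*$ and $\ell$. Let $z^k$ be near $z^*$. By the error bound and the local Lipschitz continuity of $JH$, a solution nearest to $z^k$ is feasible for the linear program with some $\gamma\le C$. Hence

$$\|z^+-z^k\|\le C\|H(z^k)\|,\qquad\|H(z^+)\|\le C\|H(z^k)\|^2.$$

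Both tests in (S.3) are therefore passed in a neighborhood of $z^*$. While the iterates stay there, all steps from $z^k$ on have total length at most $2C\|H(z^k)\|$. So a sufficiently close iterate traps the sequence in this neighborhood, and the sequence converges to $z^*$. Finally, for large $k$,

$$\|z^{k+1}-z^*\|\le C\|H(z^{k+1})\|\le C\|H(z^k)\|^2\le C\|z^k-z^*\|^2.\qquad\square$$

Theorems 2 and 3 together answer the question raised in the introduction.

**Corollary 1.** *Fix $n\ge3$, $r\ge2$, $m\ge n$, and $L\ge L_0(n,r)$. Consider the GNEPs with $n$ variables and at most $m$ constraints that satisfy Assumption 1 with the constant $L$. As $\varepsilon\to0$, their complexity is*

$$\Theta\big(\varepsilon^{-(n-1)/r}\big),$$

*for deterministic and for randomized algorithms. The same holds for the subclass of games that satisfy (NS) and have a unique KKT point, at which $JH$ is nonsingular.*

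**Proof.** The games of type A belong to the subclass and give the lower bound. Theorem 3 gives the upper bound for the whole class. $\square$

This result counts evaluations only, and Algorithm 1 is not proposed as a practical replacement for potential reduction. The corollary shows that a better worst-case order, for any method, requires more than (NS) and regularity at the solution. We have not determined the exact randomized exponent under the conditioning bound of Theorem 1(b).
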